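# The Learning Onset of the Information Bottleneck from a Single Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that pays for every bit it stores will store nothing until prediction is rewarded highly enough. For the information bottleneck (IB), Ngampruetikorn and Schwab located this learning onset and computed the growth of information just beyond it. They expanded the encoder to second order and solved stationarity conditions order by order. Here we prove their result by a shorter route, on general alphabets. We mix the posteriors of an encoder with the extremal distribution of the strong data processing inequality, and then apply that inequality to the mixtures. The IB loss becomes a constant plus two nonnegative terms, both of which vanish for a two-class encoder. The proof uses only a weak consequence of the original power-series assumption. When the extremal distribution is isolated, we prove this consequence as well.

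## 1 Information Bottleneck

A useful summary of data keeps what helps prediction and little else. The IB method [1] makes this precise for a source $X$ and a target $Y$. An encoder $q(z|x)$ produces a representation $Z$, with $Z\leftrightarrow X\leftrightarrow Y$ a Markov chain, and is scored by the loss

$$L=I(Z;X)-\beta I(Z;Y).\tag{1}$$

The minimizer is rarely available in closed form. Ngampruetikorn and Schwab [2] showed that its leading behavior can nevertheless be computed where it first becomes informative. Our aim is a short proof of their formulas.

Throughout, the variables take values in standard Borel spaces and information is in nats. We assume $I(X;Y)>0$ and consider encoders with $I(Z;X)<\infty$.

## 2 Learning Onset

An encoder that ignores its input has zero loss. The learning onset is the value of $\beta$ beyond which some encoder does better. We study it through the posteriors of the encoder, following Witsenhausen and Wyner [3].

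### 2.1 Strong data processing inequality

We describe a distribution of $X$ by its density $u$ relative to $P_X$, so that $u\ge0$ and $\mathbb Eu=1$. The induced density of $Y$ is $\bar u(y)=\mathbb E[u(X)\mid Y=y]$. With $\phi(a)=a\ln a-a+1$, their Kullback–Leibler divergences from $P_X$ and $P_Y$ are

$$D_X(u)=\mathbb E\,\phi(u),\qquad D_Y(u)=\mathbb E\,\phi(\bar u)\le D_X(u).\tag{2}$$

All densities below have $D_X<\infty$. Define the contraction coefficient [4,5] and its inverse,

$$\eta_{\rm KL}=\sup_{u\ne1}\frac{D_Y(u)}{D_X(u)}\in(0,1],\qquad \beta_c=\eta_{\rm KL}^{-1}.\tag{3}$$

The strong data processing inequality (SDPI) restates this definition:

$$F(u)\equiv D_X(u)-\beta_cD_Y(u)\ge0.\tag{4}$$

We call a density $w\ne1$ *extremal* if $F(w)=0$.

Each class $z$ of an encoder has a posterior density $u_z(x)=p(x|z)/p(x)$. Write $\langle\cdot\rangle$ for the average over $z$, and $\langle\cdot\rangle_A=\langle\,\cdot\,\mathbf 1_{z\in A}\rangle$ for the part contributed by a set $A$ of classes. Then

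$$\langle u_z\rangle=1,\qquad I(Z;X)=\langle D_X(u_z)\rangle,\qquad I(Z;Y)=\langle D_Y(u_z)\rangle.\tag{5}$$

With $\varepsilon=\beta-\beta_c$, the loss is exactly

$$L=\langle F(u_z)\rangle-\varepsilon I(Z;Y).\tag{6}$$

## 3 Perturbation Theory

Given an extremal density $w$ with $\mathbb Ew^2<\infty$, we set $d=D_Y(w)>0$ and $\kappa=K(w,w)$, where

$$K(u,v)=\mathbb E[(u-1)(v-1)]-\beta_c\,\mathbb E[(\bar u-1)(\bar v-1)].\tag{7}$$

In the notation of Ref [2], $r(x)=w(x)p(x)$ and $d=D_{\rm KL}[r(y)\|p(y)]$. Our $\kappa$ is the constant in its Eq (24). We measure distance from $w$ by $\rho(u)=\mathbb E|u-w|+|D_Y(u)-d|$.

Ref [2] assumes that the optimal encoder is a power series $q_0+\varepsilon q_1+\cdots$ with $q_0$ uninformative. It also takes the classes $\mathcal Z_1$ that first appear in $q_1$ to share one limiting posterior $w$. We need less. We say that a family of encoders, indexed by $\varepsilon\downarrow0$, *nucleates at* $w$ if there are sets $A=A_\varepsilon$ of classes, of probability $m$, such that

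$$m=O(\varepsilon),\qquad \langle\rho(u_z)\rangle_A=o(\varepsilon),\qquad \langle D_X(u_z)\rangle_{A^c}=O(\varepsilon^2).\tag{8}$$

The series of Ref [2] satisfies Eq (8) with $A=\mathcal Z_1$. Indeed, classes in the support of $q_0$ have $u_z=1+O(\varepsilon)$, and classes in neither set have total probability $O(\varepsilon^2)$. On infinite alphabets, Eq (8) is part of the termwise expansion assumed there [its Eqs (8), (9), (14) and (15)].

We call a family *optimal* if its loss is within $o(\varepsilon^2)$ of $\inf L$.

**Theorem.**

**(a)** For $\beta<\beta_c$ only uninformative encoders minimize $L$. For $\beta>\beta_c$ we have $\inf L<0$.

**(b)** Every extremal density satisfies, almost surely,

$$w(x)=\exp\big(\beta_c\,\mathbb E[\ln\bar w(Y)\mid X=x]\big).\tag{9}$$

**(c)** Let $w$ be extremal, with $\mathbb Ew^2<\infty$ and $\kappa>0$. Every optimal family that nucleates at $w$ satisfies

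$$\begin{aligned}
m&=\frac d\kappa\,\varepsilon+o(\varepsilon),&
L&=-\frac{d^2}{2\kappa}\,\varepsilon^2+o(\varepsilon^2),\\
I(Z;Y)&=\frac{d^2}\kappa\,\varepsilon+o(\varepsilon),&\qquad
I(Z;X)&=\frac{d\,D_X(w)}\kappa\,\varepsilon+o(\varepsilon).
\end{aligned}\tag{10}$$

**(d)** Suppose also that $w$ is *isolated*, meaning that $D_Y(u_n)/D_X(u_n)\to\eta_{\rm KL}$ implies $\rho(u_n)\to0$. Then every optimal family nucleates at $w$.

Parts (a)–(c) are the result of Ref [2], namely its Eqs (16)–(18) and (25)–(27). Part (d) is an addition, and the proof of (a)–(c) does not use it.

### 3.1 First-order theory

For $\varepsilon<0$, both terms of Eq (6) are nonnegative, and they vanish together only when $I(Z;X)=0$.

For $\varepsilon>0$, Eq (3) provides a density $v$ with $D_X(v)<\beta D_Y(v)$. We may take $v$ bounded: under truncation and renormalization, $D_X$ converges by dominated convergence and $D_Y$ is lower semicontinuous by Fatou's lemma. For small $t>0$, consider the two-class encoder [5]

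$$q(1|x)=t\,v(x),\qquad\text{with posteriors}\qquad u_1=v,\quad u_0=\frac{1-tv}{1-t}.\tag{11}$$

Since $\phi(a)\le(a-1)^2$, we have $D_X(u_0)=O(t^2)$. Hence $L\le t[D_X(v)-\beta D_Y(v)]+O(t^2)$, which is negative for small $t$. This proves (a).

Equation (6) also explains why the new posterior in the series of Ref [2] must be extremal. There $L\le0$ and $I(Z;Y)=O(\varepsilon)$, so $\langle F(u_z)\rangle=O(\varepsilon^2)$. A class with probability of order $\varepsilon$ must therefore have $F(u_z)\to0$.

Now let $w$ be extremal and write $e^g$ for the right side of Eq (9). Gibbs' inequality gives $D_Y(u)\ge\mathbb E[\bar u\ln\bar w]$. The expectation is well defined because $\bar u\ln^+\bar w\le\phi(\bar u)+\bar w$. Thus

$$D_X(u)-\mathbb E[ug]\ \ge\ F(u)\ \ge\ 0,\tag{12}$$

with both inequalities tight at $u=w$. Taking $u\propto\min(e^g,M)$ and letting $M\to\infty$ gives $\mathbb Ee^g\le1$. Taking $u=w$ gives $\mathbb E[w\ln(w/e^g)]=0$. By the equality case of Gibbs' inequality, $w=e^g$. This proves (b).

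When $D_{\rm KL}[p(y|x)\|p(y)]$ is finite, Eq (9) takes the form given in Ref [2],

$$r(x)=p(x)\,e^{-\beta_c\left(D_{\rm KL}[p(y|x)\|r(y)]-D_{\rm KL}[p(y|x)\|p(y)]\right)}.$$

In particular, $w$ is bounded whenever $D_{\rm KL}[p(y|x)\|p(y)]$ is bounded in $x$, for example when $X$ or $Y$ takes finitely many values. We prove (c) for bounded $w$ next. The Appendix gives the two truncations needed otherwise.

### 3.2 Second-order theory

We need one estimate. For a bounded density $v$, as $t\downarrow0$ and uniformly in $u$,

$$F\big((1-t)u+tv\big)=F(u)+tK(u,v)+\tfrac12t^2K(v,v)+o\big(D_X(u)+t^2\big).\tag{13}$$

It follows by applying to $(u,v)$ and to $(\bar u,\bar v)$ the scalar estimate

$$\phi\big((1-t)a+tb\big)=\phi(a)+t(a-1)(b-1)+\tfrac12t^2(b-1)^2+o\big(\phi(a)+t^2\big),\tag{14}$$

which is uniform over $a\ge0$ and $b$ in a bounded subset of $[0,\infty)$. To prove Eq (14), it suffices to check sequences along which $t\to0$ and $a$ has a limit in $[0,\infty]$. If the limit is $1$, use $\phi(1+s)\sim s^2/2$. Otherwise $\phi(a)$ stays away from zero, the left side is asymptotic to $\phi(a)$, and the two terms containing $t$ are $o(\phi(a))$.

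Now take any family that nucleates at $w$. We mix each posterior outside $A$ with $w$, using the probability of $A$ as the weight:

$$\tilde u_z=(1-m)u_z+mw.$$

The function $K(\cdot,w)$ is affine, vanishes at $1$, and is Lipschitz in $L^1$. Equations (5) and (8) therefore give

$$\langle K(u_z,w)\rangle_{A^c}=-\langle K(u_z,w)\rangle_A=-\kappa m+o(\varepsilon),\qquad I(Z;Y)=md+o(\varepsilon).\tag{15}$$

Averaging Eq (13) over $A^c$, with $t=m$ and $v=w$, yields

$$\langle F(\tilde u_z)\rangle_{A^c}=\langle F(u_z)\rangle_{A^c}-\tfrac12\kappa m^2+o(\varepsilon^2).$$

We substitute this into Eq (6) and complete the square:

$$\boxed{\,L=-\frac{d^2}{2\kappa}\varepsilon^2+\frac\kappa2\Big(m-\frac d\kappa\varepsilon\Big)^2+S+o(\varepsilon^2),\qquad S=\langle F(u_z)\rangle_A+\langle F(\tilde u_z)\rangle_{A^c}.\,}\tag{16}$$

The SDPI says that $S\ge0$.

The two-class encoder of Eq (11), with $v=w$ and $t=\varepsilon d/\kappa$, nucleates at $w$ with $A=\{1\}$. Its square term is zero. It also has $S=0$, because $u_1=w$ and $\tilde u_0=1$. Consequently

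$$\inf L\le-\frac{d^2}{2\kappa}\varepsilon^2+o(\varepsilon^2).\tag{17}$$

For an optimal family, both nonnegative terms in Eq (16) must then be $o(\varepsilon^2)$. This gives $m$ and $L$. Equation (15) gives $I(Z;Y)$, and $I(Z;X)=L+\beta I(Z;Y)$ gives the last formula since $\beta_cd=D_X(w)$. This proves (c). ∎

The only competitor used here is itself a power series in $\varepsilon$. Equation (10) therefore also holds if optimality is understood only among the series of Ref [2].

### 3.3 Removing the ansatz

Suppose $w$ is isolated. Then for each $\delta>0$ there is $c_\delta>0$ such that $F(u)\ge c_\delta D_X(u)$ whenever $\rho(u)\ge\delta$. By Eq (17), an optimal family has $L\le0$ for small $\varepsilon$. We show that this alone implies Eq (8).

Set $\delta_0=\frac12\min(d,\mathbb E|w-1|)$, $A=\{z:\rho(u_z)<\delta_0\}$ and $R=\langle D_X(u_z)\rangle_{A^c}$. From Eq (6),

$$c_{\delta_0}R\le\langle F(u_z)\rangle\le\varepsilon I(Z;Y)\le\varepsilon(2dm+R),$$

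so $R$ and $\langle F(u_z)\rangle$ are $O(\varepsilon m)$. Next, $\langle u_z\rangle=1$ and Pinsker's inequality $\mathbb E|u-1|\le\sqrt{2D_X(u)}$ give

$$m\delta_0\le\mathbb E\big|\langle u_z-1\rangle_A\big|=\mathbb E\big|\langle u_z-1\rangle_{A^c}\big|\le\sqrt{2R}.$$

Hence $m=O(\varepsilon)$, and $R$ and $\langle F(u_z)\rangle$ are $O(\varepsilon^2)$. These bounds are uniform over encoders with $L\le0$, so $\inf L$ is finite and optimal families exist.

Finally, fix $\delta>0$. Classes in $A$ with $\rho(u_z)\ge\delta$ have $F(u_z)\ge c_\delta d/2$, so their total probability is $O(\varepsilon^2)$. Thus $\langle\rho(u_z)\rangle_A\le\delta m+O(\varepsilon^2)$. As $\delta$ is arbitrary, $\langle\rho(u_z)\rangle_A=o(\varepsilon)$. This proves (d). ∎

Isolation has a simple meaning when $X$ takes finitely many values. The ratio $D_Y/D_X$ is then continuous away from $u=1$. By Taylor expansion, its upper limit at $u=1$ is the $\chi^2$ contraction coefficient $\eta_{\chi^2}=\sup_{u\ne1}\mathbb E(\bar u-1)^2/\mathbb E(u-1)^2$. By compactness, $w$ is isolated exactly when it is the only extremal density and $\eta_{\chi^2}<\eta_{\rm KL}$. In that case $\kappa>0$ holds automatically.

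## 4 Examples

**Binary source.** Let $X$ be a fair bit. Let $Y=0$ when $X=0$, and let $Y$ be a fresh fair bit when $X=1$. Parametrize densities by the probability $s$ that they assign to $X=1$. Put $b=\ln2/\ln\frac43\approx2.409$ and $f(s)=D_X-bD_Y$. Then $f(0)=f(\frac12)=f'(\frac12)=0$ and

$$f''(s)=\frac{(b-1)s-(b-2)}{s(1-s)(2-s)}.$$

So $f$ changes from strictly concave to strictly convex at a point below $\frac12$, and is positive except at $0$ and $\frac12$. Hence $\beta_c=b$, and the point mass at $X=0$ is the only extremal distribution. It is isolated because $\eta_{\chi^2}=\frac13<1/b$. With $d=\ln\frac43$ and $\kappa=1-b/3$, every optimal family has $I(Z;Y)\approx0.420\,\varepsilon$ to leading order.

**Tied extremal densities.** Take two independent copies of this pair. The contraction coefficient of a product of independent pairs is the larger of the two coefficients [5], so $\beta_c$ is unchanged. The density $w(x_1)$ is extremal, with the same $d$ and $\kappa$. Yet encoding each copy separately achieves twice the loss in Eq (10). Thus $\kappa>0$ alone does not imply Eq (10). Some condition selecting a single new posterior is needed, whether it is assumed as in Ref [2] or derived from isolation.

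## 5 Comparisons to Previous Works

The formulas in Eqs (9) and (10) are due to Ngampruetikorn and Schwab [2]. Their derivation sorts the classes by the order at which they appear and expands both informations in each case. It then solves stationarity conditions for $q_1$ on the new classes, for $q_2$, for $q_1$ on the old classes under a normalization constraint, and for the overall scale.

Here Eqs (14) and (16) replace that second-order calculation. The correction $q_2$ is never introduced, and the response of the old classes is never solved for. Both are absorbed into $S$, whose sign is fixed by the definition of $\beta_c$. We also obtain a minimum directly, where stationarity would need a further check.

The threshold in part (a) predates Ref [2]. It is due to Anantharam, Gohari, Kamath and Nair [5], and our proof of it, including the encoder in Eq (11), is theirs in our notation. They also noted that Taylor expansion fails at classes of zero probability, which is why a Hessian test finds $\eta_{\chi^2}$ instead of $\eta_{\rm KL}$. The proof of part (b) is the standard Gibbs variational argument.

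In rate-distortion theory, Rose [6] called the appearance of a distant class with vanishing probability *mass growing*. The closest rigorous result we know is by Zou, Shan, Fan, Gao and Wang [7]. For a uniform scalar source and a family of Bregman distortions, they prove a linear growth law whose coefficient has the same form as $d/\kappa$. They locate the support using Blahut's optimality condition, check nondegenerate curvature at both support points, and apply the implicit function theorem. In their setting this gives more than we claim, namely exactly two mass points and an analytic branch. Our argument needs no curvature or smoothness at $w$, which may lie on the boundary of the simplex, as in Sec 4.

To our knowledge, the mixing argument leading to Eq (16) is new, as is part (d).

## 6 Discussion & Outlook

The learning onset follows from two uses of the SDPI. Applied to the posteriors, it locates the threshold. Applied to their mixtures with the extremal distribution, it shows that nucleating new classes of probability $m$ costs at least $\kappa m^2/2$ to leading order, against a gain of $\varepsilon dm$. A two-class encoder attains this balance.

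Like Ref [2], we leave aside the case $\kappa=0$. It would also be natural to extend Eq (16) to tied extremal densities, for which the probability $m$ should become a measure on the extremal set.

## Appendix: Unbounded extremal densities

Here we assume only $\mathbb Ew^2<\infty$, which is needed to define $\kappa$. The conclusion of Sec 3.2 uses two facts: the lower bound obtained by dropping $S$ from Eq (16), and the upper bound in Eq (17). We prove both. The formula for $I(Z;Y)$ in Eq (15) and the argument of Sec 3.3 do not use boundedness.

**Lower bound.** Mix with a bounded density $v$ instead of $w$. As in Eq (15), $\langle K(u_z,v)\rangle_{A^c}=-mK(w,v)+o(\varepsilon)$. Averaging Eq (13) over $A^c$ with $t=m$, and using $F\ge0$, gives

$$\langle F(u_z)\rangle\ge m^2\big[K(w,v)-\tfrac12K(v,v)\big]-o(\varepsilon^2).$$

The bracket tends to $\kappa/2$ as $v\to w$ in $L^2$. Since $m=O(\varepsilon)$, we obtain $\langle F(u_z)\rangle\ge\kappa m^2/2-o(\varepsilon^2)$. With Eq (6), this is the required lower bound.

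**Upper bound.** Let $t=\varepsilon d/\kappa$ and $q(1|x)=\min(tw(x),1)$. Class 1 has probability $m=tc$ and posterior $u_1=\min(w,1/t)/c$, where $c=\mathbb E\min(w,1/t)$. Moreover

$$0\le1-c\le t\,\mathbb E\big[w^2\mathbf 1_{w>1/t}\big]=o(t).$$

Equation (12), with $e^g=w$, gives $F(u_1)\le\mathbb E[u_1\ln(u_1/w)]\le-\ln c=o(t)$. Fatou's lemma gives $D_Y(u_1)\ge d-o(1)$.

The other posterior is $u_0=(1-mu_1)/(1-m)$. It satisfies $(u_0-1)/t\to1-w$ almost surely, and $|u_0-1|/t\le2(1+w)$ for small $t$. The same holds for $\bar u_0$ and $\bar w$. Since $\phi(a)\le(a-1)^2$, dominated convergence gives $F(u_0)=\kappa t^2/2+o(t^2)$. Therefore

$$L\le mF(u_1)+F(u_0)-\varepsilon mD_Y(u_1)\le\tfrac12\kappa t^2-\varepsilon td+o(\varepsilon^2)=-\frac{d^2}{2\kappa}\varepsilon^2+o(\varepsilon^2),$$

which is Eq (17). ∎
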